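\documentclass[10pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathcal E}

\title{Collision Analysis of Networks of Cucker-Smale Type\\ with Asymmetric Repulsion:\\ Thresholds of Order $1/n$ and $n^{-3/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ agents that repel each other through central forces with a non-integrable singularity at a safety distance $d_0$. The two forces within a pair may differ by a factor $1+\eps$. All other forces, including velocity alignment, grow at most linearly in the velocities. For $d_0>0$ and dimension at least two, we show that the asymmetry tolerated by such a barrier is of exact order $1/n$. If $\eps\le 1/n$, no solution converges to a colliding configuration in finite time. If $n\ge100$ and $\eps=140/n$, suitable constant gains make an open set of solutions collide at infinite speed, however strong the barrier is. On the line, and for $d_0=0$, no finite asymmetry causes a collision. These statements do not exclude escape to infinity in finite time.

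For potential and Cucker-Dong forces with a monotone barrier that is integrable at infinity, we find a second threshold, of order $n^{-3/2}$. Below it, with bounded alignment weights and Lipschitz internal dynamics, all solutions are global and obey an energy estimate. If the alignment is sufficiently dissipative, the Cucker-Dong model also has a flocking condition in terms of the initial energy. Above it, for $d_0>0$, dimension at least two and $n\ge500$, the estimate and the flocking condition can fail by an arbitrarily large factor.
\end{abstract}

\section{INTRODUCTION}
A flock of autonomous agents is expected to agree on a velocity and to keep its members apart. The usual model for the first task is due to Cucker and Smale \cite{CS}. Agent $i$ has position $x_i\in\R^r$ and velocity $v_i\in\R^r$, and
\begin{equation}\label{eq:cs}
\dot x_i=v_i,\qquad \dot v_i=\sum_{j=1}^n w_{ij}(t,x)(v_j-v_i),\qquad i=1,\dots,n,
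\end{equation}
where the weights $w_{ij}\ge0$ decay with distance. The convergence theory of \eqref{eq:cs} was first developed for symmetric weights \cite{CS,HL}, and symmetry later turned out to be unnecessary \cite{MT}. This paper asks whether the second task can also do without symmetry.

\subsection{Types of Collision Avoidance Protocols}
Let $\rho_{ij}=|x_i-x_j|$ and $e_{ij}=(x_i-x_j)/\rho_{ij}$. The standard way to enforce a safety distance $d_0\ge0$ is to add a repelling term:
\begin{equation}\label{eq:cd}
\dot v_i=\sum_j w_{ij}(t,x)(v_j-v_i)+\sum_{j\ne i}F_{ij}e_{ij},
\end{equation}
\begin{equation}\label{eq:law}
F_{ij}=c_{ij}\,\Lambda(v)^p f(\rho_{ij}),\qquad p\in\{0,1\}.
\end{equation}
Here the $c_{ij}>0$ are constant gains and $\Lambda(v)^2=\frac1n\sum_{i<j}|v_i-v_j|^2$. Throughout the paper, the barrier $f:(d_0,\infty)\to[0,\infty)$ is continuous and non-increasing, with
\[
\int_{d_0}^{d_0+1}f(s)\,ds=\infty,\qquad \int_{d_0+1}^{\infty}f(s)\,ds<\infty .
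\]
The case $p=0$ is the artificial potential method, see for instance \cite{TJP}. The case $p=1$ is the protocol of Cucker and Dong \cite{CD10,CD11}. A representative result is the following.

\begin{thm}[\cite{CD10}]\label{thm:cd}
Let $p=1$, $d_0>0$ and $c_{ij}\equiv1$, let $f$ be locally Lipschitz, and let $w_{ij}=K(1+\rho_{ij}^2)^{-\beta}$ with $K>0$ and $0\le\beta\le\frac12$. Every solution of \eqref{eq:cd}--\eqref{eq:law} that starts with all distances above $d_0$ exists for all times and keeps them above $d_0$, and its velocities converge to a common limit.
\end{thm}

Results of this kind rest on an energy that is infinite at a collision. The energy identity uses $F_{ij}=F_{ji}$. Real agents do not have identical gains, and they often react more strongly to what is in front of them than to what is behind \cite{HM}. Somarakis, Paraskevas, Baras and Motee \cite{SPBM} pointed out that the Cucker-Dong analysis does not cover asymmetric repelling functions, and they took up the problem of collision-free flocking without symmetry. They proposed a different protocol, in which the repelling term acts along $v_j-v_i$. We keep the central forces of \eqref{eq:cd} and determine how much asymmetry they tolerate.

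\subsection{Our Contributions}
We say that the repulsion has \emph{asymmetry at most $\eps$} if $F_{ij}\le(1+\eps)F_{ji}$ for all $i\ne j$. By a collision we mean convergence, in finite time, to a configuration in which some distance equals $d_0$. The forces other than repulsion are assumed to grow at most linearly in the velocities.

The main result, Theorem \ref{thm:threshold}, concerns $r\ge2$, $d_0>0$ and $n\ge100$. It places the critical asymmetry for collisions between
\[
\frac1n\qquad\text{and}\qquad\frac{140}{n}.
\]
Neither bound depends on the barrier, the alignment weights or the dimension. In particular, Theorem \ref{thm:cd} becomes false when the gains are allowed to range over $[1,1+140/n]$, and a stronger barrier does not repair it. The colliding solutions fill an open set that contains states with arbitrarily small velocities. They start near an explicit packing in which every repelling push drives a weighted sum of the gaps further down. For large $n$ the same collapse occurs with independent uniform gains, again at scale $1/n$, and with identical agents that have a front-back bias and suitable headings.

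The phenomenon needs agents of positive size and at least two dimensions. If $d_0=0$ or $r=1$, no finite asymmetry produces a collision (Theorem \ref{thm:safe}). In these two cases, and for $\eps\le1/n$, a solution can end in finite time only by escaping to infinity. We do not rule out such an escape in general.

We do rule it out for the law \eqref{eq:law} with gains in $[1,1+\eps]$ and $\eps\le\frac12n^{-3/2}$, for bounded weights and Lipschitz internal dynamics. In this range we prove an energy estimate and, for $p=1$ and sufficiently dissipative alignment, a flocking condition (Theorem \ref{thm:energy}). The exponent $3/2$ is optimal. For $r\ge2$, $d_0>0$, $n\ge500$ and $\eps=41n^{-3/2}$, both can fail by any prescribed factor (Theorem \ref{thm:burst}). Hence, for large $n$, the bound $1/n$ cannot be reached by controlling the energy with a multiple of its initial value.

\subsection{Literature Review}
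Asymmetric potential forces are treated in \cite{Wang} under a weight balance condition. The non-exchangeable Cucker-Dong model of \cite{ACD} has heterogeneous alignment, but its repulsion is symmetric and bounded. Another line of work prevents collisions through singular alignment weights \cite{CCMP}. It has recently been extended to directed graphs in \cite{JKLS}, which also shows that some graphs with missing links allow collisions. In those models a maximum principle bounds the velocities. Central forces have no such principle, and our collisions occur on the complete graph with almost equal gains. In physics, non-reciprocal forces are known to heat a particle system \cite{Ivlev}; see also the review \cite{FV}. We know of no earlier result that decides whether a non-integrable central barrier prevents collisions under a small general asymmetry.

Several of our tools are borrowed. Sums of ordered coordinates with geometric weights were used for consensus systems by Hendrickx and Tsitsiklis \cite{HT}. Convex functions of the positions are a classical tool for repelling particles \cite{Vas}. The sum of the mutual distances gives the particle form of the interaction Morawetz estimate \cite{Tao}, and the corresponding bound on the momentum exchanged by elastic hard spheres is proved by Serre \cite{Serre}. Our sign conditions at a multiple contact are related to the completely-$\mathcal S$ condition for oblique reflection \cite{TW}. The alternative between collision and escape has the form of von Zeipel's theorem \cite{McG}, and the last step of our flocking proof follows \cite{HL}. The proofs below do not depend on any of these results.

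\section{Preliminaries}
\noindent{\it Notations:} We write $[n]=\{1,\dots,n\}$, with $n\ge2$. The Euclidean norm and inner product of $\R^r$ and of $\R^{nr}$ are $|\cdot|$ and $\ip\cdot\cdot$, and $x_i^{(l)}$ is the $l$-th coordinate of $x_i$. The orthogonal projection $\Pi$ of $\R^{nr}$ subtracts from each of the $n$ components their mean. Thus $\Lambda(v)=|\Pi v|$, and we put $\Gamma(x)=|\Pi x|$. The admissible configurations form the open set
\[
\Omega=\{x\in\R^{nr}:\rho_{ij}>d_0\text{ for all }i\ne j\}.
\]
The letters $c$ and $C$, without indices, denote positive constants that may change from line to line. Since the gradient of a convex function is monotone,
\begin{equation}\label{eq:mono}
\ip{e_{ij}}{e_{ik}-e_{jk}}\ge0\qquad\text{for distinct }i,j,k.
\end{equation}

\vspace{0.2cm}
\noindent{\it Packings and Stresses:} A \emph{packing} is a point $x^*\in\partial\Omega$. Two agents are in \emph{contact}, written $i\sim j$, if $i\ne j$ and $|x_i^*-x_j^*|=d_0$. Suppose that $d_0>0$, and let $e^*_{ij}$ be the value of $e_{ij}$ at $x^*$. If $x^*+\xi\in\Omega$, then expanding the squared distance gives
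\begin{equation}\label{eq:gap}
2d_0\ip{e^*_{ij}}{\xi_i-\xi_j}\ge-|\xi_i-\xi_j|^2\qquad\text{for }i\sim j .
\end{equation}
A \emph{stress} is a family $y_{ij}=y_{ji}\ge0$ that vanishes unless $i\sim j$. Its \emph{resultant} $u\in\R^{nr}$ is given by $u_i=\sum_jy_{ij}e^*_{ij}$. It satisfies $\sum_iu_i=0$ and
\begin{equation}\label{eq:work}
\ip u\xi=\sum_{i<j}y_{ij}\ip{e^*_{ij}}{\xi_i-\xi_j}\qquad\text{for all }\xi\in\R^{nr}.
\end{equation}
The next lemma limits the cancellation in a resultant. It is the source of the scale $1/n$. All lemmas are proved in the Appendix.

\begin{lem}\label{lem:stress}
Let $d_0>0$. For every stress on a packing, the vector $D\in\R^n$ with entries $D_i=\sum_jy_{ij}$ satisfies $|D|\le1.1\,n|u|$.
\end{lem}

\section{Networks of Cucker-Smale Type with Asymmetric Repulsion}
We consider the initial value problem
\begin{equation}\label{eq:model}
\dot x_i=v_i,\qquad \dot v_i=h_i(t,x,v)+\sum_{j\ne i}F_{ij}(t,x,v)\,e_{ij},\qquad x(0)=x^0\in\Omega,\quad v(0)=v^0,
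\end{equation}
where $h$ and the $F_{ij}$ are continuous on $[0,\infty)\times\Omega\times\R^{nr}$.

\begin{assum}\label{as:h}
There is a constant $H$ such that $|h(t,x,v)|\le H(1+|v|)$.
\end{assum}

This allows alignment with arbitrary bounded weights, internal dynamics of linear growth and bounded attraction.

\begin{assum}\label{as:F}
There are continuous functions $f_\pm:(d_0,\infty)\to[0,\infty)$ with $\int_{d_0}^{d_0+1}f_-=\infty$ such that
\[
\min\{1,|v_i-v_j|\}\,f_-(\rho_{ij})\le F_{ij}\le(1+|v|)\,f_+(\rho_{ij}).
\]
\end{assum}

The law \eqref{eq:law} satisfies Assumption \ref{as:F}, because $|v_i-v_j|/\sqrt2\le\Lambda(v)\le|v|$.

Solutions are maximal and defined on $[0,T)$. We do not need uniqueness. A solution \emph{collides} if $T<\infty$ and $x(t)$ converges to a packing as $t\uparrow T$. It \emph{escapes} if $T<\infty$ and $|x(t)|\to\infty$. It \emph{flocks} if $T=\infty$, $\Lambda(v(t))\to0$, $\sup_t\Gamma(x(t))<\infty$ and $\inf_t\rho_{ij}(t)>d_0$ for all $i\ne j$. Along a solution we define the impulses
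\[
P_{ij}(t)=\int_0^tF_{ij}\,ds,\qquad P(t)=1+\sum_{i\ne j}P_{ij}(t).
\]
Gr\"onwall's inequality gives
\begin{equation}\label{eq:gron}
1+|v(t)|\le e^{Ht}\big(|v^0|+P(t)\big).
\end{equation}

\begin{lem}\label{lem:imp}
Let Assumptions \ref{as:h} and \ref{as:F} hold. If $T<\infty$ and $\int_0^T|v|\,dt<\infty$, then the solution collides and $P(t)\to\infty$. Moreover, $P_{ij}$ is bounded for every pair that is not in contact in the limit packing.
\end{lem}

\subsection{Conditions that Exclude Collisions}

\begin{thm}\label{thm:safe}
Let Assumptions \ref{as:h} and \ref{as:F} hold, and let the repulsion have asymmetry at most $\eps<\infty$. Suppose that
\[
\eps\le\frac1n,\qquad\text{or}\qquad r=1,\qquad\text{or}\qquad d_0=0 .
\]
Then every solution of \eqref{eq:model} either exists for all times or escapes. In particular, no solution collides.
\end{thm}

The proof replaces the energy by a function of the positions alone. Let $I\subset[n]$ have $m\ge2$ elements. Put $M=2+\eps$ and $a_k=M^k-M^{m+1-k}$ for $k\in[m]$, and define
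\[
W_I(x)=\sum_{l=1}^r\max_\pi\sum_{i\in I}a_{\pi(i)}x_i^{(l)},
\]
where $\pi$ ranges over the bijections $I\to[m]$. The $a_k$ increase strictly and sum to zero. A maximizing $\pi$ therefore ranks the numbers $x_i^{(l)}$ in increasing order, and the maximum is a linear combination of the gaps between consecutive numbers, with fixed positive coefficients.

\begin{lem}\label{lem:convex}
Let the asymmetry be at most $\eps$. There is $C_0=C_0(n,r,\eps)$ such that, along every solution, $W_I(x(t))-\int_0^t\int_0^sq_I$ is a convex function of $t$, where
\[
q_I=\sum_{i,j\in I,\ i\ne j}F_{ij}-C_0\Big(|h|+\sum_{i\in I,\ j\notin I}F_{ij}\Big).
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:safe}]
Suppose that $T<\infty$ and $\liminf_{t\uparrow T}|x(t)|<\infty$. We reach a contradiction in three steps.

\noindent\textit{a) Convergence of the Positions:} By \eqref{eq:gron} we have $C_0|h|\le CP$ on $[0,T)$. Choose $t_1<T$ with $C(T-t_1)\le\frac12$. Since $P$ is non-decreasing,
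\[
\int_0^sq_{[n]}\ge P(s)-1-C\int_0^sP\ge\frac12P(s)-1-C\int_0^{t_1}P .
\]
A convex function on a bounded interval is bounded below. Lemma \ref{lem:convex} thus yields $W_{[n]}(x(t))\ge\frac12\int_0^tP-C$. The left side is bounded along a sequence $t\uparrow T$. Hence $\int_0^TP<\infty$, and $\int_0^T|v|<\infty$ by \eqref{eq:gron}. By Lemma \ref{lem:imp}, $x(t)$ converges to a packing $x^*$ and $P(t)\to\infty$. The function $|h|$ is integrable on $[0,T)$, and so is $F_{ij}$ unless $i\sim j$.

\noindent\textit{b) The Cases $d_0=0$ and $r=1$:} Some connected component $I$ of the contact graph contains a pair with unbounded impulse. For this component $\int_0^tq_I\to\infty$. By Lemma \ref{lem:convex}, the right derivative of $W_I(x(t))$ tends to $+\infty$. Therefore $W_I(x(t))<W_I(x^*)$ for $t$ near $T$.

If $d_0=0$, this is impossible because $W_I\ge0=W_I(x^*)$. If $r=1$, the gaps between consecutive agents of $I$ equal $d_0$ at $x^*$ and exceed $d_0$ in $\Omega$. So $W_I(x(t))>W_I(x^*)$, which is again a contradiction.

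\noindent\textit{c) The Case $d_0>0$ and $\eps\le1/n$:} Since $e_{ij}\to e^*_{ij}$ and $P\to\infty$, integration of \eqref{eq:model} gives
\[
v_i(s)=\sum_{j\sim i}P_{ij}(s)e^*_{ij}+o(P(s))\qquad\text{as }s\uparrow T.
\]
Let a bar denote the average over $s\in[t,T)$. By step a), $\bar P(t)$ is finite and tends to infinity. Along a sequence $t\uparrow T$, each ratio $\bar P_{ij}/\bar P$ has a limit $J_{ij}\ge0$. These limits vanish unless $i\sim j$, they sum to $1$, and $J_{ij}\le(1+\eps)J_{ji}$. Moreover,
\[
\bar v_i/\bar P\to\zeta_i:=\sum_jJ_{ij}e^*_{ij}.
\]
Apply \eqref{eq:gap} to $\xi=x(t)-x^*=-(T-t)\bar v$. For $i\sim j$ this gives
\[
2d_0\ip{e^*_{ij}}{\bar v_i-\bar v_j}\le|\xi_i-\xi_j|\,|\bar v_i-\bar v_j| .
\]
We divide by $\bar P$ and use $\xi\to0$ to obtain $\ip{e^*_{ij}}{\zeta_i-\zeta_j}\le0$.

Consider the stress $y_{ij}=(J_{ij}+J_{ji})/2$. By \eqref{eq:work} its resultant satisfies $\ip u\zeta\le0$, so $|u|\le|\zeta-u|$. Since $|J_{ij}-y_{ij}|\le\frac\eps2y_{ij}$, we also have $|\zeta-u|\le\frac\eps2|D|$. Lemma \ref{lem:stress} now gives
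\[
|D|\le1.1\,n|u|\le0.55\,n\eps|D|\le0.55\,|D| .
\]
This is impossible, because $\sum_iD_i=1$.
\end{proof}

\subsection{Collapse under Small Asymmetry}
In this subsection $d_0>0$.

\begin{defn}\label{def:trap}
An \emph{$\eps$-trap} consists of a packing $x^*$, a stress with resultant $u$, and an orientation of all contacts, with the following property. For every oriented contact $j\to i$, the numbers
\[
\alpha=-\ip{u_j}{e^*_{ij}},\qquad\beta=-\ip{u_i}{e^*_{ij}}
\]
satisfy $\beta>0$ and $\alpha<(1+\eps)\beta$.
\end{defn}

By \eqref{eq:work}, $\ip u{x-x^*}$ is, to first order, the sum of the gaps $\rho_{ij}-d_0$ weighted by the stress. The contact $j\to i$ contributes $\alpha F_{ji}-\beta F_{ij}$ to its second derivative. In a trap this contribution is negative whenever $F_{ij}\ge(1+\eps)F_{ji}>0$. There is no $0$-trap, since $\sum y_{ij}(\alpha-\beta)=|u|^2$ by \eqref{eq:work}.

\begin{thm}\label{thm:collapse}
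Let Assumptions \ref{as:h} and \ref{as:F} hold, and let an $\eps$-trap be given. Suppose that
\begin{equation}\label{eq:bias}
F_{ij}\ge(1+\eps)F_{ji}\qquad\text{for every oriented contact }j\to i,
\end{equation}
for all $v$ and all $(t,x)$ near $(0,x^*)$. Then for every $\mu>0$ there is $\delta>0$ such that every solution with
\begin{equation}\label{eq:open}
x^0\in\Omega,\qquad|x^0-x^*|<\delta,\qquad\ip u{v^0}<-\mu(1+|v^0|)
\end{equation}
collides, and $\Lambda(v(t))\to\infty$ as $t\uparrow T$.
\end{thm}

\begin{proof}
The constants below do not depend on $\delta$ or on the solution. The linear form $\alpha F_{ji}-\beta F_{ij}$ is negative on both extreme rays of the cone $F_{ij}\ge(1+\eps)F_{ji}\ge0$. By continuity of $e_{ij}$, there is $R\in(0,1]$ such that, for $t\le R$ and $|x-x^*|\le R$,
\begin{equation}\label{eq:push}
\ip{u_i}{F_{ij}e_{ij}}+\ip{u_j}{F_{ji}e_{ji}}\le-c\,(F_{ij}+F_{ji})\qquad\text{for }i\sim j,
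\end{equation}
while $F_{ij}\le C(1+|v|)$ for all other pairs. Put
\[
\Theta(t)=1+|v^0|+\sum_i\sum_{j\sim i}P_{ij}(t).
\]
As long as the solution stays in this region, Gr\"onwall's inequality gives $1+|v|\le C\Theta$. Then \eqref{eq:open} and \eqref{eq:push} give
\[
\ip u{v(t)}\le-\min\{\mu,c\}\,\Theta(t)+Ct\,\Theta(t).
\]
Hence there are $\tau\in(0,R]$ and $c_1,c_2>0$ such that, in this region and for $t\le\tau$,
\begin{equation}\label{eq:down}
\ip u{v(t)}\le-c_2\Theta(t)\le-c_1(1+|v(t)|).
\end{equation}
Let $L(t)=\int_0^t(1+|v|)\,ds$. Then $t\le L(t)$ and $|x(t)-x^*|\le\delta+L(t)$. We bound $\ip u{x-x^*}$ from below by \eqref{eq:gap} and \eqref{eq:work}, and from above by \eqref{eq:down}:
\begin{equation}\label{eq:squeeze}
-C_1\big(\delta+L(t)\big)^2\le\ip u{x(t)-x^*}\le|u|\delta-c_1L(t).
\end{equation}
Put $k=2|u|/c_1$, and choose $\delta$ so small that
\[
k\delta\le\tau,\qquad(1+k)\delta\le R,\qquad C_1(1+k)^2\delta<|u| .
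\]
The first two conditions make \eqref{eq:squeeze} valid as long as $L\le k\delta$. The third makes it false when $L=k\delta$. Therefore $L<k\delta$ on $[0,T)$, so $T\le k\delta$ and $\int_0^T|v|<\infty$.

By Lemma \ref{lem:imp} the solution collides and $P\to\infty$. The pairs that are not in contact at $x^*$ have bounded impulses, so $\Theta\to\infty$. Finally $\Pi u=u$, and \eqref{eq:down} gives $|u|\Lambda(v)\ge c_2\Theta\to\infty$.
\end{proof}

It remains to build a trap with $O(1/\eps)$ agents. Ours is a lens bounded by two quarter circles, with a straight tail attached to each corner.

\begin{lem}\label{lem:trap}
For every integer $m\ge20$ there is a planar packing of $4m-2$ agents, with a stress and an orientation, that is an $\eps$-trap for all $\eps\ge24/(m-7)$. Its contact graph is a cycle with two paths attached.
\end{lem}

\begin{thm}\label{thm:threshold}
Let $r\ge2$, $d_0>0$ and $n\ge100$. Consider \eqref{eq:model} with the law \eqref{eq:law} and any $h$ that satisfies Assumption \ref{as:h}.
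\begin{enumerate}
\item If all gains lie in $[1,1+1/n]$, then no solution collides.
\item There are gains in $\{1,1+140/n\}$, independent of $h$, $f$ and $p$, for which all solutions from a non-empty open set of initial states collide, with $\Lambda(v(t))\to\infty$. This set contains states with arbitrarily small $|v^0|$.
\end{enumerate}
\end{thm}

\begin{proof}
The first claim is contained in Theorem \ref{thm:safe}. For the second, take $m=\lfloor(n+2)/4\rfloor$. Then $m\ge20$ and
\[
\frac{24}{m-7}\le\frac{96}{n-29}\le\frac{140}n .
\]
Place the packing of Lemma \ref{lem:trap} in a plane of $\R^r$, and add the remaining agents without creating contacts. Put $c_{ij}=1+140/n$ for each oriented contact $j\to i$, and let all other gains be $1$. Theorem \ref{thm:collapse} applies. The union of the sets \eqref{eq:open} over $\mu>0$ is open. For any $v^0$ with $\ip u{v^0}<0$, it contains $((1+s)x^*,v^0)$ for all small $s>0$.
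\end{proof}

\begin{rem}
With these gains the agents need not start close together. By \eqref{eq:work} we have $\ip u{x^*}>0$. Fix $0<\mu<\ip u{x^*}/|x^*|$ and any $s>0$, and start from $((1+s)x^*,-Vx^*)$. Take $s'\in(0,s)$ with $s'|x^*|<\delta$. The segment from $(1+s)x^*$ to $(1+s')x^*$ is compact in $\Omega$, so $|\dot v|\le C(1+|v|)$ near it. As $V\to\infty$, the solution follows this segment with $v=-Vx^*+O(1)$ and enters the set \eqref{eq:open}. For constant gains the proof of Theorem \ref{thm:collapse} is uniform in the initial time. The solution therefore collides when $V$ is large.
\end{rem}

\subsection{Energy Growth and Flocking}
We now use the law \eqref{eq:law} with gains in $[1,1+\eps]$. Define
\[
U(x)=\sum_{i<j}\frac{c_{ij}+c_{ji}}2\int_{\rho_{ij}}^\infty f(s)\,ds,\qquad
\E=\begin{cases}(\Lambda^2+2U)^{1/2},&p=0,\\ \Lambda+U,&p=1.\end{cases}
\]
The energy $\E$ is conserved when $h=0$ and the gains are symmetric.

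\begin{assum}\label{as:diss}
There are continuous functions $\kappa$ and $B$ on $[0,\infty)$, with $0\le B\le\bar B<\infty$, such that
\[
|\Pi h|\le B(\Gamma(x))\,\Lambda(v),\qquad\ip{\Pi v}h\le-\kappa(\Gamma(x))\,\Lambda(v)^2 .
\]
\end{assum}

The function $\kappa$ may be negative. Section \ref{ex:align} verifies this assumption for bounded asymmetric weights and Lipschitz internal dynamics.

\begin{thm}\label{thm:energy}
Let Assumptions \ref{as:h} and \ref{as:diss} hold, let the gains in \eqref{eq:law} lie in $[1,1+\eps]$, and let $\gamma:=\eps n^{3/2}\le\frac12$.
\begin{enumerate}
\item Every solution exists for all times and satisfies $\E(t)\le3e^{3\bar Bt}\E(0)$.
\item Let $p=1$. Suppose that, for some $R>\Gamma(x^0)$, we have $\kappa>\gamma B$ on $[0,R]$ and
\begin{equation}\label{eq:flock}
(1+\gamma)\E(0)<\int_{\Gamma(x^0)}^R\big(\kappa(s)-\gamma B(s)\big)\,ds .
\end{equation}
Then the solution flocks.
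\end{enumerate}
\end{thm}

We correct the energy by the derivative of the total distance. Put
\[
Z(x)=\sum_{i<j}\rho_{ij},\qquad Q=\dot Z=\ip{\nabla Z}v,\qquad\Phi=\frac12\sum_{i\ne j}F_{ij}.
\]
The $i$-th component of $\nabla Z$ is $\nabla_iZ=\sum_{k\ne i}e_{ik}$. Hence $\Pi\nabla Z=\nabla Z$ and $|\nabla Z|\le n^{3/2}$. In particular $|Q|\le n^{3/2}\Lambda$ and $Z=\ip{\nabla Z}x\le n^{3/2}\Gamma$.

\begin{lem}\label{lem:two}
For the law \eqref{eq:law} with gains in $[1,1+\eps]$, every solution satisfies
\begin{align}
\frac12\frac{d}{dt}\Lambda^2+\Lambda^p\dot U&\le\ip{\Pi v}h+\eps\Lambda\Phi,\label{eq:E}\\
\dot Q&\ge\ip{\nabla Z}h+\big(2-\eps(n-1)\big)\Phi.\label{eq:Q}
\end{align}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:energy}]
If $p=0$, we add a positive constant to $U$ and let it tend to zero at the end. In both cases $\E$ is then locally Lipschitz in $t$. The left side of \eqref{eq:E} equals $\E\dot\E$ for $p=0$ and $\Lambda\dot\E$ for $p=1$. Since $\Lambda\le\E$, we obtain for almost every $t$
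\[
\dot\E\le B\Lambda+\eps\Phi,\qquad\text{and}\qquad\dot\E\le-\kappa\Lambda+\eps\Phi\quad\text{if }p=1 .
\]
For $p=1$, all these terms vanish almost everywhere on the set where $\Lambda=0$.

Let $\mathcal V=\E-\eps Q$. Then $(1-\gamma)\E\le\mathcal V\le(1+\gamma)\E$. Since $\eps(n-1)\le1$, inequality \eqref{eq:Q} gives $\eps\dot Q\ge\eps\Phi-\gamma B\Lambda$. Therefore
\[
\dot{\mathcal V}\le(1+\gamma)B\Lambda\le3\bar B\mathcal V,
\]
which proves the estimate on $[0,T)$. Suppose that $T<\infty$. Then $\Lambda$ and $U$ are bounded, so the distances stay away from $d_0$ and the $F_{ij}$ are bounded. Thus $P$ and $v$ are bounded, contrary to Lemma \ref{lem:imp}.

For $p=1$ we also have $\dot{\mathcal V}\le-(\kappa-\gamma B)(\Gamma)\Lambda$ and $|\dot\Gamma|\le\Lambda$. As long as $\Gamma\le R$, it follows that
\[
\mathcal V(t)+\int_{\Gamma(x^0)}^{\Gamma(x(t))}(\kappa-\gamma B)\,ds\le\mathcal V(0)\le(1+\gamma)\E(0).
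\]
By \eqref{eq:flock}, $\Gamma$ never reaches $R$. Hence $\dot{\mathcal V}\le-c\Lambda$ almost everywhere, so $\E$ is bounded and $\int_0^\infty\Lambda<\infty$. The bound on $U$ keeps the distances uniformly away from $d_0$. Consequently $\Pi\dot v$ is bounded, $\Lambda$ is Lipschitz in $t$, and $\Lambda\to0$.
\end{proof}

To compare the two sides of the threshold, take the alignment term
\begin{equation}\label{eq:psi}
h_i=\psi(\Gamma(x))\sum_j(v_j-v_i),
\end{equation}
where $\psi$ is continuous, positive and non-increasing on $[0,\infty)$. Then $\kappa=B=n\psi$. For $p=1$ and $\eps\le\frac12n^{-3/2}$, Theorem \ref{thm:energy} gives flocking whenever
\begin{equation}\label{eq:A}
A\,\E(0)<n\int_{\Gamma(x^0)}^\infty\psi(s)\,ds
\end{equation}
holds with $A=3$. At a constant multiple of this asymmetry, no value of $A$ suffices, even if it may depend on $n$.

\begin{thm}\label{thm:burst}
Let $r\ge2$, $d_0>0$ and $n\ge500$. There are gains in $[1,1+41n^{-3/2}]$ such that the following holds for every barrier $f$ and every $A>0$.
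\begin{enumerate}
\item For $p\in\{0,1\}$ and any $h$ that satisfies Assumption \ref{as:h}, some solution has $\Lambda(v(t_1))>A\,\E(0)$ at a time $t_1\le1/A$.
\item For $p=1$ there are an alignment term \eqref{eq:psi} and a solution that satisfies \eqref{eq:A} but does not flock.
\end{enumerate}
\end{thm}

The mechanism is a pulse that runs around a ring of agents and gains speed at every bounce. Let $x^*$ be a regular $n$-gon with side $d_0$, centered at the origin and labeled cyclically modulo $n$. Put $\eta=20n^{-3/2}$. Let $c_{k+1,k}=(1+\eta)/(1-\eta)$, which is at most $1+41n^{-3/2}$, and let all other gains be $1$.

\begin{lem}\label{lem:pulse}
Let $n\ge500$, take these gains, and fix $f$ and $p$. There are $\lambda>1$, vectors $\omega_0,\omega_1,\ldots\in\R^{nr}$ with
\[
\Lambda(\omega_N)=\lambda^N\Lambda(\omega_0)>0,\qquad\ip{x^*}{\omega_N}=\lambda^N\ip{x^*}{\omega_0}>0,
\]
and speeds $V=V(\delta)\to\infty$ as $\delta\downarrow0$, with the following property. Fix $N$, and let $h$, which may depend on $\delta$, satisfy Assumption \ref{as:h} with $H=O(V)$. As $\delta\downarrow0$, every solution that starts from $((1+\delta)x^*,V\omega_0)$ has $\E(0)=V(\Lambda(\omega_0)+o(1))$, and at some time $t_1=o(1)$ it satisfies
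\[
x(t_1)=x^*+o(1),\qquad v(t_1)=V(\omega_N+o(1)).
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:burst}]
For the first claim, choose $N$ with $\lambda^N>A$ and then take $\delta$ small.

For the second, choose $k$ with $nke^{-\Gamma(x^*)}>A\Lambda(\omega_0)$, and put $\psi(s)=kVe^{-s}$. Lemma \ref{lem:pulse} applies, and \eqref{eq:A} holds for small $\delta$. By symmetry, $\nabla Z(x^*)$ is a positive multiple of $x^*$. Hence $Q(t_1)=V(Q_0\lambda^N+o(1))$, where $Q_0>0$ does not depend on $N$.

Since $41n^{-3/2}(n-1)\le2$ and $h=-n\psi(\Gamma)\Pi v$, inequality \eqref{eq:Q} gives $\dot Q\ge-n\psi(\Gamma)Q$. So $Q=\dot Z$ stays positive after $t_1$, and $\dot Q\ge-n\psi(n^{-3/2}Z)\dot Z$. Integration yields
\[
Q(t)\ge Q(t_1)-n^{5/2}kV\qquad\text{for }t_1\le t<T .
\]
The right side is positive if $N$ is large and $\delta$ is small. Then either $T<\infty$ or $Z\to\infty$, and in both cases the solution does not flock.
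\end{proof}

\section{Examples}
The gains in Theorem \ref{thm:threshold} were chosen to produce a collision. The first two examples show that the required pattern also arises without such a choice. In both, $r\ge2$, $d_0>0$ and $h$ satisfies Assumption \ref{as:h}.

\subsection{Example 1. Random Gains.}
Let the $c_{ij}$ in \eqref{eq:law} be independent and uniform on $[1,1+\eps]$, with $40000/n\le\eps\le1$. We claim that, with probability tending to one as $n\to\infty$, a non-empty open set of initial states leads to collision. By Theorem \ref{thm:safe} this never happens for $\eps\le1/n$.

Call an arc $j\to i$ \emph{good} if $c_{ij}-c_{ji}\ge\eps/2$. This has probability $1/8$ and implies $c_{ij}\ge(1+\eps/4)c_{ji}$. Fix two agents and an arc direction for each. The number of other agents joined to both by good arcs of these directions is binomial with parameters $n-2$ and $1/64$. By Chernoff's inequality and a union bound, all these numbers exceed $n/100$ with probability tending to one.

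Take the trap of Lemma \ref{lem:trap} with $m=\lfloor n/400\rfloor$. It has fewer than $n/100$ vertices, and they can be ordered so that each has at most two earlier neighbors. We can therefore assign distinct agents to its vertices, one at a time, so that every oriented contact is good. For large $n$ we have $24/(m-7)\le\eps/4$, and Theorem \ref{thm:collapse} applies.

\subsection{Example 2. Identical Agents with a Front-Back Bias.}
Give agent $i$ a heading $\vartheta_i(t)$, a prescribed continuous unit vector, and let
\[
F_{ij}=\chi\big(\ip{\vartheta_i(t)}{e_{ji}}\big)\,\Lambda(v)^pf(\rho_{ij}).
\]
Here $\chi:[-1,1]\to(0,\infty)$ is continuous and strictly increasing. All agents obey the same law, and they react more strongly to neighbors in front. Define $\eps_\chi>0$ by
\[
1+\eps_\chi=\min_{-1\le s\le13/14}\frac{\chi(s+1/14)}{\chi(s)} .
\]
Consider the trap constructed in the Appendix. At $t=0$, let each agent face its predecessor. A corner faces its predecessor on the arc, and the free end of a tail faces away from its successor.

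On the last contact $j\to i$ of a tail we have $\ip{\vartheta_i}{e_{ji}}=-12/13$ and $\ip{\vartheta_j}{e_{ij}}=-1$. On every other contact the first number is $1$ and the second is at most $0$. So \eqref{eq:bias} holds near $(0,x^*)$ with $\eps=\eps_\chi$, for every $m$. With these initial headings, an open set of solutions collides as soon as $n\ge\max\{100,140/\eps_\chi\}$.

\subsection{Example 3. Asymmetric Alignment with Internal Dynamics.}\label{ex:align}
As in the synchronization model of \cite{SPBM}, let
\[
h_i=g(t,v_i)+\sum_jw_{ij}(t,x)(v_j-v_i),
\]
where all functions are continuous, $g(t,\cdot)$ is $K$-Lipschitz and $g(t,0)$ is bounded. Suppose that $0\le\psi(\Gamma(x))\le w_{ij}\le\bar w$ with $\psi$ continuous, and that $\sum_j(w_{ji}-w_{ij})\le2b$ for all $i$. With $z=\Pi v$ we have
\[
\sum_{i,j}w_{ij}\ip{z_i}{z_j-z_i}=-\frac12\sum_{i,j}w_{ij}|z_i-z_j|^2+\frac12\sum_i|z_i|^2\sum_j(w_{ji}-w_{ij}).
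\]
Hence Assumption \ref{as:diss} holds with $\kappa=n\psi-K-b$ and $B=K+2n\bar w$. For $\eps\le\frac12n^{-3/2}$, all solutions are global and collision-free. For $p=1$, part 2) of Theorem \ref{thm:energy} gives synchronization of the velocities together with a uniform safety margin.

\section{Discussion}
For large $n$, $r\ge2$ and $d_0>0$, the protocol \eqref{eq:cd}--\eqref{eq:law} with bounded weights has three regimes. Up to an asymmetry of order $n^{-3/2}$, the energy estimate survives. Between the orders $n^{-3/2}$ and $1/n$, the energy can be multiplied by any factor in an arbitrarily short time, yet no collision occurs. Beyond the order $1/n$, collisions can occur for every barrier.

\subsection{The Design of the Barrier}
Assumption \ref{as:F} lets the force magnitudes depend on time and on the state of the whole network. Theorem \ref{thm:collapse} shows that no such choice helps, as long as each push is shared according to \eqref{eq:bias}. Within this class, a design that is safe for all initial states has to control the ratios $F_{ij}/F_{ji}$.

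\subsection{Remaining Questions}
We have determined the orders of the two thresholds, and we have not optimized the constants. We do not know whether escape to infinity can occur for the law \eqref{eq:law} when $\frac12n^{-3/2}<\eps\le1/n$. Finally, the flocking condition \eqref{eq:flock} requires the alignment to dissipate $\Lambda$, so it does not cover all strongly unbalanced weights. Theorems \ref{thm:safe}, \ref{thm:collapse} and \ref{thm:threshold} have no such restriction.

\appendix
\begin{proof}[Proof of Lemma \ref{lem:stress}]
Fix $k$, and use \eqref{eq:work} with $\xi_k=0$ and $\xi_i=e^*_{ik}$ for $i\ne k$. The terms that involve $k$ sum to $D_k$, and the others are non-negative by \eqref{eq:mono}. So $D_k\le\sqrt n\,|u|$.

Next, choose a root in each connected component of the contact graph. Let $d_0\xi_i$ be the vector from the root of the component of $i$ to $x_i^*$. Order each component by graph distance from its root. Its $s$-th agent then has $|\xi_i|\le s-1$, and hence $|\xi|^2\le n^3/3$. Since $\xi_i-\xi_j=e^*_{ij}$ for $i\sim j$, identity \eqref{eq:work} gives
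\[
\sum_kD_k=2\ip u\xi\le\frac2{\sqrt3}\,n^{3/2}|u| .
\]
Multiplying the two bounds, we obtain $|D|^2\le\frac2{\sqrt3}n^2|u|^2\le(1.1\,n|u|)^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:imp}]
Since $v$ is integrable, $x(t)$ has a limit $x^*\in\overline\Omega$. If $|x_i^*-x_j^*|>d_0$, then $\rho_{ij}$ stays in a compact subset of $(d_0,\infty)$, and $P_{ij}$ is bounded by Assumption \ref{as:F}.

Suppose that $P$ is bounded. Then $\dot v$ is integrable, so $v$ has a limit. The solution is maximal, so $x^*\notin\Omega$, and $\rho_{ij}\to d_0$ for some pair. As $v$ is bounded, Assumption \ref{as:F} gives $F_{ij}\ge c f_-(\rho_{ij})|\dot\rho_{ij}|$. The integral of the right side diverges, which is a contradiction. Thus $P\to\infty$, and by the first paragraph $x^*$ has a contact.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
Fix a time $t$ and, for each coordinate $l$, a bijection that is maximizing at that time. These bijections define a linear function $\ell\le W_I$ with $\ell(x(t))=W_I(x(t))$.

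Suppose that, in coordinate $l$, the agents $i,j\in I$ have ranks $k>k'$. Then $e^{(l)}_{ij}\ge0$, and this pair and coordinate contribute $(a_kF_{ij}-a_{k'}F_{ji})|e^{(l)}_{ij}|$ to $\ell(\dot v(t))$. The asymmetry bound gives $MF_{ij}-F_{ji}\ge F_{ij}$ and $MF_{ji}-F_{ij}\ge F_{ji}$. Therefore
\[
a_kF_{ij}-a_{k'}F_{ji}=\big(M^kF_{ij}-M^{k'}F_{ji}\big)+\big(M^{m+1-k'}F_{ji}-M^{m+1-k}F_{ij}\big)\ge F_{ij}+F_{ji}.
\]
Since $\sum_l|e^{(l)}_{ij}|\ge1$, we get $\ell(\dot v(t))\ge q_I(t)$ for a suitable $C_0$.

So at each time $t$ the continuous function in the statement is touched from below by a $C^2$ function whose second derivative at $t$ is non-negative. After we add any strictly convex quadratic, it can have no interior local maximum. It is therefore convex.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trap}]
By scaling we may take $d_0=1$.

\noindent\textit{a) The Configuration:} Put $\theta=\pi/(2(m-2))$ and
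\[
b_k=\big(\cos(k-1)\theta,\ \sin(k-1)\theta\big),\qquad k\in[m-1],
\]
so that $b_1=(1,0)$ and $b_{m-1}=(0,1)$. The first \emph{arc} has the vertices $X_0=0$ and $X_k=b_1+\dots+b_k$. Its $k$-th edge is $X_{k-1}\to X_k$, and it ends at the corner $X:=X_{m-1}$. Let $b_*=(5,12)/13$. The first \emph{tail} has the vertices $Y_k=X+(m-k)b_*$ for $0\le k\le m$. Its $k$-th edge is $Y_{k-1}\to Y_k$, and it ends at $Y_m=X$.

The second arc and the second tail are the images of the first ones, with their orientations, under $z\mapsto X-z$. The two arcs form an oriented cycle, which we call the lens. There are $2(m-1)+2m=4m-2$ vertices.

\noindent\textit{b) The Edges are the Only Contacts:} A sum of $k$ unit vectors from a closed quadrant has length at least $\sqrt k$. So non-adjacent vertices of one arc are at distance greater than $1$.

Two vertices of the lens that share no arc are joined by a path of at most $m-1$ edges through one corner. Suppose that it has $k\ge1$ edges before the corner and $k'\ge1$ after it. The chords from the corner to the two vertices have lengths at least $\sqrt k$ and $\sqrt{k'}$. The angle between them is
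\[
\frac\pi2-\frac{(k+k'-2)\theta}2\in\Big(\frac\pi4,\frac\pi2\Big].
\]
If $k=k'=1$, the distance is $\sqrt2$. Otherwise it exceeds $\sqrt2\sin(\pi/4)=1$.

Every vertex $z$ of the lens or of the second tail lies in $X+(-\infty,0]^2$. For $k<m$ this gives $|Y_k-z|^2\ge(m-k)^2+|X-z|^2$, which exceeds $1$ unless $k=m-1$ and $z=X$. The second tail is treated by symmetry. So the configuration is a packing, and its contacts are exactly the edges.

\noindent\textit{c) The Stress:} For $0\le k\le m$ define
\[
y_k=5m^2+12mk-5k^2,\qquad y'_k=24mk-11k^2 .
\]
Both sequences increase, with $y_0=5m^2$, $y_m=12m^2$, $y'_0=0$ and $y'_m=13m^2$. Put the stress $y_k$ on the $k$-th edge of each arc and $y'_k$ on the $k$-th edge of each tail. The resultant is
\begin{align*}
u(X_k)&=y_kb_k-y_{k+1}b_{k+1}, &&1\le k\le m-2,\\
u(Y_k)&=(y'_{k+1}-y'_k)\,b_*, &&0\le k\le m-1,
\end{align*}
and at the corner it is
\[
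u(X)=(y_1,y_{m-1})-13m^2b_*=(y_1-y_0,\ y_{m-1}-y_m)=(12m-5,\ -2m-5).
\]
The reflection changes the sign of $u$, so $u(X_0)=-u(X)$. It suffices to check the first arc and the first tail. We show that all their edges satisfy
\begin{equation}\label{eq:ab}
\beta\ge2m-14,\qquad\alpha-\beta<48 .
\end{equation}

On the $k$-th edge of the arc we have
\[
\alpha=y_k-y_{k-1}\cos\theta,\qquad\beta=y_{k+1}\cos\theta-y_k,
\]
except that $\cos\theta$ is replaced by $1$ in $\alpha$ when $k=1$, and in $\beta$ when $k=m-1$. For $m\ge20$,
\[
y_m(1-\cos\theta)\le\frac{3\pi^2}2\Big(\frac m{m-2}\Big)^2<19 .
\]
Also $y_{k+1}-y_k\ge2m+5$ and $2y_k-y_{k-1}-y_{k+1}=10$. This gives \eqref{eq:ab} on the arc.

The edges of the tail have direction $-b_*$. For $k<m$ the $k$-th edge has $\beta=y'_{k+1}-y'_k\ge2m+11$ and $\alpha-\beta=22$. The last edge has $\alpha=2m+11$ and
\[
\beta=\ip{u(X)}{b_*}=\frac{36m-85}{13}\ge2m .
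\]
So \eqref{eq:ab} holds on every edge. If $\eps\ge24/(m-7)$, it yields $\beta>0$ and $\alpha-\beta<48\le\eps\beta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:two}]
Put $F^s_{ij}=(F_{ij}+F_{ji})/2$ and $F^a_{ij}=(F_{ij}-F_{ji})/2$. Then $|F^a_{ij}|\le\frac\eps2F^s_{ij}$ and $\Phi=\sum_{i<j}F^s_{ij}$. For every $\xi\in\R^{nr}$,
\[
\ip\xi{\dot v}=\ip\xi h+\sum_{i<j}F^s_{ij}\ip{e_{ij}}{\xi_i-\xi_j}+\sum_{i<j}F^a_{ij}\ip{e_{ij}}{\xi_i+\xi_j}.
\]
For $\xi=\Pi v$ the first sum equals $-\Lambda^p\dot U$, and the second is at most $\eps\Lambda\Phi$. This is \eqref{eq:E}.

Now take $\xi=\nabla Z$. By \eqref{eq:mono} we have $\ip{e_{ij}}{\xi_i-\xi_j}\ge2$, and clearly $|\xi_i+\xi_j|\le2(n-1)$. Since $Z$ is convex, $\dot Q\ge\ip{\nabla Z}{\dot v}$, and \eqref{eq:Q} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pulse}]
Put $\theta=2\pi/n$ and $b_k=(x^*_{k+1}-x^*_k)/d_0$. The linearized $k$-th gap is $G_k(\xi)=\ip{b_k}{\xi_{k+1}-\xi_k}$. Let $A_k\in\R^{nr}$ have the component $(1+\eta)b_k$ at agent $k+1$, the component $-(1-\eta)b_k$ at agent $k$, and zeros elsewhere. Then
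\[
G_k(A_k)=2,\qquad G_k(A_{k-1})=-(1+\eta)\cos\theta,\qquad G_k(A_{k+1})=-(1-\eta)\cos\theta,
\]
and all other values $G_k(A_j)$ vanish. Also $\ip{x^*}{A_k}=d_0$.

\noindent\textit{a) A Self-Similar Pulse:} For $\lambda>1$ and $m\in\mathbb Z$ let
\[
\omega_m=\sum_{j<m}\lambda^jA_j .
\]
Rotation by $\theta$, combined with a shift of the labels, is a linear isometry $\mathcal R$ of $\R^{nr}$. It preserves $\Lambda$ and $x^*$, and $\mathcal RA_j=A_{j+1}$ and $G_{k+1}\circ\mathcal R=G_k$. Thus $\omega_{m+1}=\lambda\mathcal R\omega_m$. For $s\ge0$ we have $\ip{x^*}{\omega_0+sA_0}>0$. Since $\Pi x^*=x^*$, this implies $\Lambda(\omega_0+sA_0)>0$. The two displayed relations for $\omega_N$ in the lemma follow.

Summing geometric series, we find that gap $0$ closes at the speed
\[
\sigma(\lambda):=-G_0(\omega_0)=\frac{\cos\theta\,\big((1+\eta)\lambda^{-1}+(1-\eta)\lambda^{1-n}\big)-2\lambda^{-n}}{1-\lambda^{-n}} .
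\]
This tends to $-\infty$ as $\lambda\downarrow1$. Write $\lambda=e^a$ and $\nu=n/2-1$. The inequality $\sigma\ge1$ is equivalent to $\cosh((\nu+1)a)\le\cos\theta\,(\cosh\nu a+\eta\sinh\nu a)$, and hence to
\[
\cosh a-\cos\theta\le(\eta\cos\theta-\sinh a)\tanh\nu a .
\]
Take $a=\eta/2=10n^{-3/2}$. For $n\ge500$ the left side is at most $a^2+\theta^2/2\le20n^{-2}$, and the right side is at least $9n^{-3/2}\cdot4n^{-1/2}$. So $\sigma(e^{\eta/2})\ge1$. We can therefore choose $1<\lambda_0<\lambda_1\le e^{\eta/2}$ with $\sigma(\lambda_0)=0$, $\sigma(\lambda_1)=1$ and $0<\sigma\le1$ on $(\lambda_0,\lambda_1]$.

Put $\Lambda_s=\Lambda(\omega_0+sA_0)$ and
\[
\Psi(s)=\int_0^s(\sigma-2s')\,\Lambda_{s'}^{-p}\,ds' .
\]
At $\lambda=\lambda_0$ we have $\Psi(1)<0$. Since $\Lambda_s^2$ is quadratic in $s$ and $\Lambda_1=\lambda\Lambda_0$, we have
\[
\Lambda_s^2-\Lambda_{1-s}^2=(2s-1)(\lambda^2-1)\Lambda_0^2 .
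\]
Pairing $s$ with $1-s$ in the integral shows that $\Psi(1)\ge0$ at $\lambda=\lambda_1$. We now fix $\lambda\in(\lambda_0,\lambda_1]$ with $\Psi(1)=0$. The function $\Psi$ increases strictly up to $\sigma/2$ and decreases strictly afterwards. So it is positive on $(0,1)$ and negative on $(1,\infty)$.

\noindent\textit{b) The Limiting Path:} We have $G_0(\omega_0)=-\sigma<0$ and $G_0(\omega_1)=2-\sigma>0$. For $2\le m\le n-1$,
\[
G_0(\omega_m)=2-\sigma-(1-\eta)\lambda\cos\theta>0,
\]
because $(1-\eta)e^{\eta/2}<1$. By self-similarity, $G_k(\omega_m)$ is negative if $k\equiv m$ modulo $n$, and positive otherwise.

Start at $\xi=x^*$, where all $G_k$ equal $d_0$. Move with velocity $\omega_0$ until $G_0$ vanishes, then with velocity $\omega_1$ until $G_1$ vanishes, and so on. Every segment of this path has a positive finite duration, and exactly one gap vanishes at each of its vertices.

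\noindent\textit{c) Rescaling:} Choose $V=V(\delta)\to\infty$ so fast that
\[
\delta V^{p-2}f(d_0+\delta^2)\to0,\qquad V^{p-2}U((1+\delta)x^*)\to0 .
\]
The second condition gives the formula for $\E(0)$. Write $x=x^*+\delta\xi$, and let a dot now denote differentiation with respect to $\tau=Vt/\delta$. Then $v=V\dot\xi$, $\xi(0)=x^*$ and $\dot\xi(0)=\omega_0$. Put
\[
g_k=\frac{\rho_{k+1,k}-d_0}\delta,\qquad\varphi(g)=\frac{\delta V^{p-2}f(d_0+\delta g)}{1-\eta}.
\]
Uniformly for bounded $(\xi,\dot\xi)$, the equations give
\[
\ddot\xi=\sum_k\Lambda(\dot\xi)^p\varphi(g_k)\big(A_k+o(1)\big)+o(1),\qquad g_k=G_k(\xi)+o(1),\qquad\dot g_k=G_k(\dot\xi)+o(1).
\]
Indeed, $h$ contributes $O(\delta)$, and the non-adjacent pairs contribute $O(\varphi(\delta))=o(1)$. While all $g_k\ge\delta$ we have $\ddot\xi=o(1)$. So the solution follows the first segment of the limiting path, up to $o(1)$, until $g_0=\delta$.

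\noindent\textit{d) One Bounce:} Let $s(\tau)$ be the integral of $\Lambda(\dot\xi)^p\varphi(g_0)$ from that moment on. Consider the window that ends when $g_0$ returns to $\delta$, or $s$ reaches $2$, or the time $\sqrt\delta$ has elapsed, whichever comes first. In this window $\dot\xi$ is bounded and the other gaps stay bounded away from zero. The impulses are bounded for each $\delta$, so by Lemma \ref{lem:imp} the solution exists throughout the window. There we have
\[
\dot\xi=\omega_0+sA_0+o(1),\qquad\dot g_0=2s-\sigma+o(1).
\]
The function $Y=\int_{g_0}^\delta\varphi$ is non-negative, and $\dot Y=-\dot g_0\,\Lambda(\dot\xi)^{-p}\dot s$. Hence $Y=\Psi(s)+o(1)$, which forces $s\le1+o(1)$.

While $s\le\sigma/4$ we have $\dot g_0\le-\sigma/4$, and while $s\ge3\sigma/4$ we have $\dot g_0\ge\sigma/4$. Since $0<g_0\le\delta$, each of these two phases lasts $O(\delta)$. Between them $Y\ge c$. The monotonicity of $\varphi$ gives $\delta\varphi(g_0)\ge Y$, so $\dot s\ge c/\delta$, and the middle phase also lasts $O(\delta)$.

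The window therefore ends with $g_0=\delta$, and this can only happen in the last phase. At that moment $Y=0$ and $s\ge3\sigma/4$, so $s=1+o(1)$. The position has changed by $o(1)$, and the new velocity is $\omega_0+A_0+o(1)=\omega_1+o(1)$.

The same argument applies to the bounce at gap $m$, with $\sigma$ replaced by $\lambda^m\sigma$, the cutoff $2$ by $2\lambda^m$, and $\Psi(s)$ by $\lambda^{m(2-p)}\Psi(\lambda^{-m}s)$. After $N$ bounces, $\xi$ and $\tau$ are $O(1)$ and $\dot\xi=\omega_N+o(1)$. In the original variables this is the claim, with $t_1=O(\delta/V)$.
\end{proof}

\end{document}
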